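# A short proof of the split & uncross 2-approximation for the One-Warehouse Multi-Retailer problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gayon, Massonnet, Rapine and Stauffer approximate the deterministic One-Warehouse Multi-Retailer problem within a factor of 2 by solving one lot-sizing problem per location and uncrossing the solutions. We give a shorter proof of this guarantee, which uses no dominance property of optimal policies. One argument covers linear holding costs, their classes of level dependent and shelf age holding costs, and their class of procurement costs. As in their work, retailer procurement costs are stationary, and storage at each retailer is either always cheaper or always more expensive than at the warehouse. For linear holding costs and fixed ordering costs, we also treat constant capacities at the more expensive retailers. Here a queue replaces their repair step, and the warehouse ordering cost no longer has to be stationary.

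*Key words:* approximation algorithms, multi-echelon inventory, lot-sizing

## 1. Introduction

In the *One-Warehouse Multi-Retailer* (OWMR) problem, a warehouse buys goods from a supplier and ships them to $N$ retailers, whose demands over $T$ periods are known. Orders and stocks both have a cost, and all demands must be met on time as cheaply as possible. The *Joint Replenishment Problem* (JRP) is the case in which the warehouse keeps no stock. This note simplifies the analysis of a 2-approximation for the OWMR problem, that is, an algorithm whose solution costs at most twice the optimum.

**Literature Review.** Both problems are NP-hard (Arkin et al. 1989). For the JRP, Levi et al. (2006) obtained the factor 2 and Bienkowski et al. (2014) the factor 1.791. Levi et al. (2008) obtained 1.8 for the OWMR problem by LP rounding. Their rounding already moves a retailer order to the warehouse orders on either side of it.

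Stauffer et al. (2011) reached the factor 2 combinatorially, in linear time for linear costs. The work closest to ours is the full version of that paper, Gayon et al. (2017), cited below as GMRS. It treats general holding costs, general procurement costs and capacities. Related decompositions handle shortages (Gayon et al. 2016), more echelons (Stauffer 2018) and concave batch costs (Hu et al. 2020). We know of no earlier simplification of the analysis of GMRS.

**Contributions of this work.** The cost models, the algorithm of §§3–5 and the idea of charging holding costs once at each level are due to GMRS. We reprove their Theorems 1–4 under the same numbers, with the same guarantees and running times. We obtain their Theorem 5 with a different final step and one hypothesis fewer. The only results we import are running times for single-item lot-sizing. The proof is simpler in four respects.

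- The lower bound is checked against an arbitrary policy. We never show that some optimal policy synchronizes retailers with the warehouse (their Appendix A), and one decomposition replaces their two.
- Uncrossing is written as a minimum of two dates, which yields a single invariant on stocks. For level dependent costs, this invariant and the nesting of two sets replace the interval analysis of their Appendix B.
- The retailer plans may be arbitrary. The class of positive consumption ordering policies, used in their §§5–6 and Appendices B and G, is not needed.
- Capacities are restored by a queue, without adding warehouse orders.

For linear costs this shortens a proof that was already short. Most of the saving is in the general models.

We fix notation in §2 and give the whole argument for linear costs in §3. We then change the holding costs in §4 and the procurement costs in §5, and add capacities in §6.

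## 2. Model and notation

The warehouse has index $0$, and retailer $i\in\{1,\dots,N\}$ has demand $d^i_\tau\ge0$ in period $\tau\in\{1,\dots,T\}$. There is no initial stock, lead time or backlog. We view the demand of retailer $i$ as a set $U_i$ of *units*, and write $t_u$ for the due date of unit $u$. For fractional demands, read the units as a continuum and cardinalities as lengths.

**Policies.** A *policy* $(r,s)$ gives each unit a purchase date $r_u$ and a shipping date $s_u$, with $1\le r_u\le s_u\le t_u$. The unit is held at the warehouse in the periods $\tau\in[r_u,s_u)$ and at its retailer in the periods $\tau\in[s_u,t_u)$. When discussing one unit, we drop the subscript $u$ and call its retailer $i$. The cost of a policy is

$$\mathcal C(r,s)=\mathcal K_0(r)+\sum_{i=1}^N\mathcal K_i(s)+\mathcal H(r,s),$$

where $\mathcal K_i$ is the procurement cost of location $i$ and $\mathcal H$ is the total holding cost.

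**Procurement costs.** Until §5, an order costs $K^0_\tau\ge0$ at the warehouse in period $\tau$ and $K^i\ge0$ at retailer $i$, whatever its positive size. We call these *fixed ordering costs*.

**Holding costs.** Each model divides the retailers into a set $I_W$ of *W-retailers* and a set $I_J$ of *J-retailers*. The *cheap location* of a unit is the warehouse if $i\in I_W$, and its retailer if $i\in I_J$. With *linear* holding costs a unit pays $h^0(s-r)+h^i(t-s)$, where the rates are nonnegative, and $I_W=\{i:h^i\ge h^0\}$. The rate at the cheap location is then $m_i=\min\{h^0,h^i\}$.

## 3. The algorithm and its analysis

In this section holding costs are linear.

### 3.1. A separable objective

A *calendar* is a set $R$ of periods that contains a period no later than the first due date. Given $R$, let $\tau^-$ be its last element that is at most $\tau$. Let $\tau^+$ be its first element that is at least $\tau$, or $\infty$ if there is none. A *plan* $b$ gives each unit a date $b_u\le t_u$ at which its retailer orders it, regardless of the warehouse. For date vectors $a$ and $b$, put

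$$\mathcal H_0(a)=\sum_{i=1}^N\sum_{u\in U_i}m_i\,(t_u-a_u),\qquad \mathcal H_i(b)=\sum_{u\in U_i}h^i\,(t_u-b_u).$$

Writing $t^-$ for the vector $(t_u^-)$, define

$$F_0(R)=2\sum_{\tau\in R}K^0_\tau+\mathcal H_0(t^-),\qquad F_i(b)=2\mathcal K_i(b)+\mathcal H_i(b),\qquad F(R,b)=F_0(R)+\sum_{i=1}^NF_i(b).$$

The $N+1$ terms of $F$ depend on disjoint variables, so they can be minimized separately. Up to a factor 2, they are the objectives of the single-echelon problems with halved holding costs in GMRS.

**Lemma 1.** *If $R$ is the set of purchase dates of a policy $(r,s)$, then $F(R,s)\le2\,\mathcal C(r,s)$.*

*Proof.* Since $r\le t^-$, the holding cost $h^0(s-r)+h^i(t-s)$ of a unit is at least $m_i(t-t^-)$. It is also at least $h^i(t-s)$. Hence

$$\mathcal H_0(t^-)\le\mathcal H(r,s)\qquad\text{and}\qquad\sum_{i=1}^N\mathcal H_i(s)\le\mathcal H(r,s).\tag{1}$$

The rest of $F(R,s)$ is twice the procurement cost of the policy. ∎

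### 3.2. Uncrossing

**Split & uncross algorithm.** Compute a calendar $R$ and a plan $b$ minimizing $F$. Give each unit the dates

$$r=\min\{t^-,b^+\},\qquad s=\begin{cases}\max\{r,b\}&\text{if }i\in I_W,\\ r&\text{if }i\in I_J.\end{cases}\tag{2}$$

This is a policy, since $r\le s\le t$. It is exactly the output of the uncrossing rule of GMRS when their warehouse policy buys each unit at $t^-$, the form in which they compute it.

**Lemma 2.** *For every calendar $R$ and plan $b$, the policy (2) satisfies $\mathcal C(r,s)\le F(R,b)$.*

*Proof.* We have $r=b^+$ if $b\le t^-$, and $r=t^-=b^-$ otherwise. So the warehouse buys only in $R$, and each order of the plan is cut into at most two *parcels*, each shipped on a single date. Therefore $\mathcal K_0(r)\le\sum_{\tau\in R}K^0_\tau$ and $\mathcal K_i(s)\le2\mathcal K_i(b)$.

The stocks satisfy the following invariant.

> $(\ast)$ A unit held in period $\tau$ is either at its retailer with $b\le\tau<t$, or at its cheap location with $t^-\le\tau<t$.

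Indeed, if $\tau\ge b$ then $\tau\ge\max\{r,b\}\ge s$, so the unit is at its retailer. If $\tau<b$ then $r<b$, so $r=t^-$ and (2) keeps the unit at its cheap location until $b$.

In the first case $\mathcal H_i(b)$ pays for this unit and period, and in the second $\mathcal H_0(t^-)$ does. Thus

$$\mathcal H(r,s)\le\mathcal H_0(t^-)+\sum_{i=1}^N\mathcal H_i(b),\tag{3}$$

and adding the procurement costs proves the lemma. ∎

### 3.3. Performance guarantee

**Theorem 1.** *With linear holding costs and fixed ordering costs, the split & uncross algorithm is a 2-approximation and runs in time $O(NT)$.*

*Proof.* Let $(r^*,s^*)$ be an optimal policy and $R^*$ its set of purchase dates. Lemma 2, the minimality of $(R,b)$ and Lemma 1 give

$$\mathcal C(r,s)\le F(R,b)\le F(R^*,s^*)\le2\,\mathcal C(r^*,s^*).\tag{4}$$

The running time is established next. ∎

### 3.4. Running time

Uncapacitated single-item lot-sizing with arbitrary setup costs and a constant holding rate can be solved in time $O(T)$ (Wagelmans et al. 1992). Minimizing $F_i$ is such a problem for $i\ge1$. So is minimizing $F_0$, with holding rate 1 and demands $\sum_i m_id^i_\tau$; we add an infinitesimal demand at the first due date to force an order by then. The resulting plans serve each demand $d^i_\tau$ from one order, so (2) is evaluated at most $NT$ times.

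## 4. More general holding costs

The proof of (4) uses the holding costs only through (1) and (3). For each of the two models below, we therefore define $\mathcal H_0,\dots,\mathcal H_N$ and check these inequalities.

In both models these functions are nonincreasing in the dates. With fixed ordering costs, each subproblem thus amounts to choosing order dates and serving every unit from the latest possible one. Its cost is a sum over the intervals between consecutive order dates. It is minimized by a shortest path in an acyclic graph with $O(T^2)$ arcs, as in Wagner and Whitin (1958).

### 4.1. Level dependent holding costs

Location $i$ now pays $h^i_\tau(x)$ for holding $x$ units in period $\tau$. The assumptions of GMRS are, for every $\tau$:

- **(LD1)** Each $h^i_\tau$ is nonnegative and nondecreasing.
- **(LD2)** $h^0_\tau$ is subadditive.
- **(LD3)** If $i\in I_W$, then $h^i_\tau\ge h^0_\tau$. If $i\in I_J$, then $h^i_\tau(y+q)-h^i_\tau(y)\le h^0_\tau(x+q)-h^0_\tau(x)$ for all $x,y,q\ge0$.

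Let $X_{i\tau}(a)=\{u\in U_i:a_u\le\tau<t_u\}$ and $x_{i\tau}(a)=|X_{i\tau}(a)|$. Define

$$\mathcal H_0(a)=\sum_\tau\Big[h^0_\tau\Big(\sum_{i\in I_W}x_{i\tau}(a)\Big)+\sum_{i\in I_J}h^i_\tau\big(x_{i\tau}(a)\big)\Big],\qquad\mathcal H_i(b)=\sum_\tau h^i_\tau\big(x_{i\tau}(b)\big).$$

List each $U_i$ by due date. Since costs depend only on quantities, the algorithm can label the units first come, first served, so that $b$ is nondecreasing along the list.

**Theorem 2.** *Under (LD1)–(LD3) and fixed ordering costs, the split & uncross algorithm is a 2-approximation. It runs in time $O(NT^3)$ if each $h^i_\tau(x)$ can be evaluated in constant time.*

*Proof.* For (1), note that $\sum_{i\ge1}\mathcal H_i(s)$ is the part of $\mathcal H(r,s)$ paid at the retailers. Next, fix a period and move all stock to its cheap location. Moving the stock of a J-retailer out of the warehouse does not raise the cost, by (LD3). Neither does moving the stock $x$ of a W-retailer into the warehouse and dropping that retailer's term, because

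$$h^0_\tau(y+x)\le h^0_\tau(y)+h^0_\tau(x)\le h^0_\tau(y)+h^i_\tau(x).$$

Summing over periods gives $\mathcal H(r,s)\ge\mathcal H_0(r)\ge\mathcal H_0(t^-)$.

For (3), apply $(\ast)$ in period $\tau$. The warehouse holds at most $\sum_{i\in I_W}x_{i\tau}(t^-)$ units, and a W-retailer holds at most $x_{i\tau}(b)$. A J-retailer holds a subset of $X_{i\tau}(t^-)\cup X_{i\tau}(b)$. Both sets are initial segments of the list of its units due after $\tau$, so *one contains the other*. The retailer therefore pays at most

$$\max\big\{h^i_\tau(x_{i\tau}(t^-)),\,h^i_\tau(x_{i\tau}(b))\big\}\le h^i_\tau(x_{i\tau}(t^-))+h^i_\tau(x_{i\tau}(b)).$$

Summing over locations and periods gives (3).

Finally, an arc length takes time $O(T)$ to compute for a retailer and $O(NT)$ for the warehouse. ∎

### 4.2. Shelf age dependent holding costs

A unit with dates $r\le s\le t$ now pays $h^{it}_{rs}$, which we abbreviate to $h_{rs}$. The assumptions of GMRS are:

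- **(SA1)** $h_{rs}\ge0$.
- **(SA2)** $h_{rs}$ is nonincreasing in $s$ if $i\in I_W$, and nondecreasing in $s$ if $i\in I_J$.
- **(SA3)** $h_{rs}$ is nonincreasing in $r$. If $i\in I_J$, then $h_{rr}$ is also nonincreasing in $r$.
- **(SA4′)** $h_{rs}\le h_{rt}+h_{ss}$ if $i\in I_W$.

The cost $h_{rr}$ is nonincreasing for W-retailers too, since $h_{r'r'}\le h_{rr'}\le h_{rr}$ for $r\le r'$. Put $g(a)=h_{at}$ if $i\in I_W$ and $g(a)=h_{aa}$ if $i\in I_J$; this function is nonincreasing. Let $\mathcal H_0(a)$ be the sum of $g(a)$ over all units, and let $\mathcal H_i(b)$ be the sum of $h_{bb}$ over $U_i$.

**Theorem 3.** *Under (SA1)–(SA4′) and fixed ordering costs, the split & uncross algorithm is a 2-approximation and runs in time $O(NT^2)$.*

*Proof.* In any policy, $h_{rs}\ge g(r)\ge g(t^-)$ and $h_{rs}\ge h_{ss}$. This gives (1).

In the policy (2), a unit with $r\ge b$ pays $h_{rr}\le h_{bb}$. A unit with $r<b$ has $r=t^-$. It pays $g(t^-)$ if $i\in I_J$, and $h_{rb}\le g(t^-)+h_{bb}$ if $i\in I_W$. This gives (3).

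Running sums yield all arc lengths in time $O(NT^2)$. ∎

## 5. More general procurement costs

An order of size $q>0$ now costs $p^i_\tau(q)\ge0$ at location $i$ in period $\tau$. The assumptions of GMRS are:

- **(P1)–(P3)** All these functions are nondecreasing. At each retailer, $p^i_\tau=p^i$ is stationary and subadditive.
- **(P4)** There are constants $K^0_\tau,\beta\ge0$ such that $K^0_\tau+\beta q\le p^0_\tau(q)\le2(K^0_\tau+\beta q)$ for all $\tau$ and all $q>0$.

The signs in (P4) are no restriction, since its two inequalities force $K^0_\tau+\beta q\ge0$ for all $q>0$. An example is the truckload cost $K+k\lceil q/B\rceil$. It is subadditive, and it satisfies (P4) because $(1+y)/2\le\lceil y\rceil\le1+y$ for $y>0$.

We define $F_0$ with the constants $K^0_\tau$ of (P4), and $F_i$ with the true procurement cost $\mathcal K_i$.

**Theorem 4.** *Assume (P1)–(P4), and either (LD1)–(LD3) or (SA1)–(SA4′). Given minimizers of $F_0,\dots,F_N$, the split & uncross algorithm returns a policy of cost at most twice the optimum.*

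*Proof.* The proofs of (1) and (3) did not involve procurement costs. Let $D$ be the total demand. By the lower bound in (P4), Lemma 1 becomes $F(R,s)+2\beta D\le2\,\mathcal C(r,s)$.

In Lemma 2, the upper bound in (P4) gives $\mathcal K_0(r)\le2\sum_{\tau\in R}K^0_\tau+2\beta D$. A retailer order of size $q$ is cut into at most two parcels, each costing at most $p^i(q)$. Merging the parcels shipped on the same date does not raise the cost, so $\mathcal K_i(s)\le2\mathcal K_i(b)$ still holds. Lemma 2 thus becomes $\mathcal C(r,s)\le F(R,b)+2\beta D$.

The chain (4) now holds with $2\beta D$ added to its two middle terms. ∎

The subproblems are those of GMRS, so the lot-sizing algorithms they use for particular costs $p^i$ apply unchanged.

## 6. Capacities at the W-retailers

We return to linear holding costs and fixed ordering costs. Each W-retailer $i$ may now receive at most $C^i$ units per period, and we assume that the instance is feasible.

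**Smoothing.** We use the reduction of Bitran and Yanasse (1982), as GMRS do. For $\tau=T,\dots,2$, move any excess of $d^i_\tau$ over $C^i$ to period $\tau-1$. Every feasible policy holds this excess at the retailer in period $\tau-1$. So the feasible order quantities are unchanged, and the cost of every policy drops by the same nonnegative constant. A 2-approximation for the new instance is therefore one for the old. By feasibility, the new instance has $d^i_\tau\le C^i$ for all $\tau$.

**Modified algorithm.** Minimize $F$ over calendars and over plans that respect the capacities, and apply (2). Several parcels may now fall on the same date and exceed a capacity. We therefore treat the shipping date of a parcel for a W-retailer as a *release date*. Released goods wait at the warehouse, and in each period we ship as much of them as the capacity allows. This is the usual single-server queue (Lindley 1952).

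**Lemma 3.** *Consider a retailer with capacity $C$ and demands at most $C$. Suppose that its units form $n$ parcels of size at most $C$, and that each unit is released by its due date. Then the queue meets all demands on time with at most $n$ shipments.*

*Proof.* Let $D_\tau$, $Z_\tau$ and $Y_\tau$ be the quantities demanded, released and shipped up to period $\tau$. Then

$$Y_\tau=\min\{Z_\tau,\;Y_{\tau-1}+C\}.$$

Since $Z_\tau\ge D_\tau$ and $D_{\tau-1}+C\ge D_\tau$, induction gives $Y_\tau\ge D_\tau$. In particular, the queue is empty after period $T$.

Cut the horizon after each period that ends with an empty queue. In each resulting block, every period but the last ships exactly $C$. If the parcels released in the block have total size $Q$, the block thus has $\lceil Q/C\rceil$ shipments. This is at most its number of parcels. ∎

**Theorem 5.** *Assume linear holding costs, fixed ordering costs and a constant capacity at each W-retailer. Then the modified algorithm is a 2-approximation and runs in time $O(NT^2\log T)$. The warehouse ordering cost may vary over time.*

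*Proof.* Each parcel is part of an order of the plan $b$, so Lemma 3 applies, with $n$ at most twice the number of these orders. The queue only delays shipments, so the purchases still suffice. The delay moves stock from a W-retailer to the warehouse, where it is no more expensive. Hence the bound of Lemma 2 holds for the modified policy. The plan $s^*$ of an optimal policy respects the capacities, so (4) follows.

Single-item lot-sizing with constant capacity, setup costs and a constant holding rate can be solved in time $O(T^2\log T)$ (Van Vyve 2007). With the plans labelled first come, first served, all other steps take time $O(NT)$. ∎

**Truckload costs.** The guarantee also holds when the warehouse satisfies (P4) and retailer $i$ pays $K^i+k^i\lceil q/B^i\rceil$, provided that $B^i$ divides $C^i$ at each capacitated retailer. A block in Lemma 3 then uses $\lceil Q/B^i\rceil$ trucks, which is no more than its parcels would use separately. Its shipments therefore cost no more than its parcels, and the proof of Theorem 4 applies.

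## 7. Perspectives

For the uncapacitated problem, a further holding cost model is covered as soon as it satisfies (1) and (3) and its subproblems can be solved. If they are solved only within a factor $\gamma$, the chain (4) gives the guarantee $2\gamma$. The factor 2 is tight for this algorithm (GMRS, §3.5). We do not treat capacities at the warehouse or at J-retailers, since the queue relies on goods being able to wait upstream at no extra cost.
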